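# Sharp Overshoot and Drift Bounds for Inexact Gradient Descent with Momentum near Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact gradient descent method with momentum (IGDm), started near a local minimizer, is known to converge to some nearby local minimizer. This paper determines by what factor relative gradient errors of size $\nu$ can magnify the initial distance. For objectives definable in an o-minimal structure, and in the limit of small stepsizes, the factor is at most $\exp(\Lambda\nu/\sqrt{1-\nu^2})$, where $\Lambda$ is a finite geometric invariant of the minimizer. The momentum parameters do not enter, and exact gradients give the factor $1$. The worst case on the plane is exactly $\exp(2\pi\nu/\sqrt{1-\nu^2})$. For every fixed $\nu\in(0,1)$, the worst case over polynomials of degree $d$ in $n\ge3$ variables is $\exp(\Theta(d^{n-2}))$, and over quartics it is doubly exponential in $n$. The lower bounds hold for the limit of the iterates, for every stepsize and every admissible momentum schedule. Under the Polyak–Łojasiewicz–Kurdyka (PLK) condition alone, the factor can be infinite.

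## 1 Introduction

We study the local behavior of momentum methods for the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathbb R^n,\tag{1.1}$$

where $\nabla f$ is Lipschitz continuous with constant $L>0$ around a local minimizer $\bar x$. Khanh, Mordukhovich and Tran [9] introduced the method IGDm,

$$x^{k+1}=x^k+\beta_k(x^k-x^{k-1})-\tau g^k,\qquad \big\|g^k-\nabla f\big(x^k+\gamma_k(x^k-x^{k-1})\big)\big\|\le\nu\|g^k\|,\qquad x^0=x^1 .$$

It contains momentum versions of the extragradient method (EGm), sharpness-aware minimization (SAMm), and the inexact proximal point method (IPPm). Their local theorem [9, Theorem 3.6] assumes the PLK condition and a small stepsize. It says that iterates starting close to $\bar x$ stay in a prescribed ball and converge to a local minimizer $\tilde x$, which may differ from $\bar x$.

We ask the following question. *By what factor can $\|x^k-\bar x\|$ and $\|\tilde x-\bar x\|$ exceed $\|x^0-\bar x\|$, and is the momentum or the error responsible?* Call a *run* any sequence generated by the method with any admissible vectors $g^k$. Define the *overshoot factor* and the *drift factor* by

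$$\mathcal A(f):=\lim_{\xi\downarrow0}\ \sup\frac{\|x^k-\bar x\|}{\|x^0-\bar x\|},\qquad \mathcal D(f):=\lim_{\xi\downarrow0}\ \sup\frac{\|\tilde x-\bar x\|}{\|x^0-\bar x\|}.\tag{1.2}$$

The first supremum is over all $k$ and all runs with $0<\|x^0-\bar x\|<\xi$. The second is over those runs that have a limit $\tilde x$. Clearly $\mathcal D(f)\le\mathcal A(f)$, so we bound $\mathcal A$ from above and $\mathcal D$ from below. The table gives the outcome as $L\tau\to0$.

| Class of functions | Worst case of both $\mathcal A$ and $\mathcal D$ | Result |
|---|---|---|
| Definable, $\nu=0$ | $1$ | Theorem 3.5 |
| Definable, $n=2$ | $\exp\big(2\pi\nu/\sqrt{1-\nu^2}\big)$ | Theorems 3.5, 4.2 |
| Polynomials of degree $\le d$; fixed $n\ge3$ and $\nu>0$ | $\exp(\Theta(d^{n-2}))$ | Theorems 3.5, 4.4 |
| Quartics; fixed $\nu>0$ | $\exp(2^{\Theta(n)})$ | Theorems 3.5, 4.4 |
| $\mathcal C^{1,1}$ with PLK exponent $q\in(1/2,1)$; $n=2$ | $\infty$, even if $\nu=0$ | Theorem 4.5 |

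*Table 1: Overshoot and drift of IGDm*

Let us compare these results with earlier work. Stability of local minimizers is proved in [1] for gradient flows, in [2] for abstract descent methods, and in [8, 9] for momentum methods. These proofs bound the distance traveled by a function of $f(x^0)-f(\bar x)$. For a PLK exponent $q>1/2$, this gives the order $\|x^0-\bar x\|^{2(1-q)}$ and hence no bound on (1.2). Bounds proportional to the initial distance are known under convexity or the exponent $q=1/2$ [6], and for perturbed subgradient flows with quadratic growth [17]. We assume none of these properties.

Our tools are closest to those of two other lines of work. D'Acunto and Kurdyka [4] bound the length of gradient trajectories inside a given ball by the length of a *talweg*, a curve that picks on each level set a point where the gradient is smallest; see also [3, 12]. Such a bound does not limit how many scales a trajectory can cross on its way outward. Kurdyka, Mostowski and Parusiński [13, 14] use the radial and spherical parts of the gradient to describe exact trajectories near their own limit. We need estimates that are uniform over inexact trajectories with different limits. We obtain them from talwegs on small spheres, by showing that all the scales together contribute no more than a single sphere does. We know of no earlier determination of the worst cases in Table 1.

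Section 2 develops the geometric estimates. Section 3 proves the upper bounds for IGDm, and Section 4 proves the lower bounds. Section 5 treats EGm, SAMm and IPPm. Section 6 lists what remains open.

## 2 Preliminaries and Auxiliary Results

We write $\mathbb B(x,r)$ for open Euclidean balls and $\mathbb S$ for the unit sphere of $\mathbb R^n$. We normalize $\bar x=0$ and $f(0)=0$. Throughout, $f\ge0$ on $X:=\mathbb B(0,R)$ and $\nabla f$ is $L$-Lipschitz on $X$. For $\mu\in[0,1)$, put

$$\sigma(\mu):=\frac{\mu}{\sqrt{1-\mu^2}}=\tan(\arcsin\mu).$$

*Definable* means definable in a fixed o-minimal structure on the real field. Semialgebraic functions are definable in every such structure, and analytic functions restricted to small balls are definable in $\mathbb R_{\rm an}$. We use the following facts from [5].

- A definable function of one variable is piecewise $\mathcal C^1$ and monotone, with finitely many pieces.
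- Definable families of nonempty sets admit definable selections.
- The sets in a definable family have a uniformly bounded number of connected components.
- Finitely many definable sets and functions admit a compatible $\mathcal C^1$ cell decomposition. In particular, a definable $\mathcal C^1$ function has finitely many critical values.

The *PLK condition* at $0$ asks for a continuous $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that

$$\varphi'(f(x))\,\|\nabla f(x)\|\ge1\tag{2.1}$$

for all $x$ near $0$ with $f(x)>0$. It holds with *exponent* $q$ if one can take $\varphi(t)=Mt^{1-q}$. Every definable $f$ satisfies the PLK condition [12].

**Definition 2.1.** Let $\mu\in[0,1)$. A Lipschitz curve $y:[0,\bar t\,]\to X$ is a *$\mu$-descent curve* if $\nabla f$ does not vanish on it and $\|\dot y+\nabla f(y)\|\le\mu\|\nabla f(y)\|$ almost everywhere.

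Along such a curve we have $f>0$, and the angle between $-\dot y$ and $\nabla f(y)$ is at most $\arcsin\mu$. If (2.1) holds on the curve, then $-\frac{d}{dt}\varphi(f(y))\ge\sqrt{1-\mu^2}\,\|\dot y\|$. This gives the classical Łojasiewicz estimate

$$\operatorname{length}(y)\le\frac{\varphi(f(y(0)))}{\sqrt{1-\mu^2}}.\tag{2.2}$$

In the rest of this section, $f$ is definable. The first lemma is a standard curve selection argument, as in [13].

**Lemma 2.2.** *For every $\varepsilon>0$ there is $\delta>0$ such that $\langle\nabla f(x),x\rangle\ge-\varepsilon\|\nabla f(x)\|\,\|x\|$ whenever $\|x\|<\delta$.*

**Proof.** Otherwise there is a definable curve $t\omega(t)$, with $\omega(t)\in\mathbb S$, that violates the inequality for all small $t>0$. Near $0$, the coordinates of $\omega$ are $\mathcal C^1$ and monotone, so $\|\omega'\|$ is integrable. The definable function $t\|\omega'(t)\|$ has a limit in $[0,\infty]$ as $t\downarrow0$, and integrability forces this limit to be $0$. Hence

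$$\frac{d}{dt}f(t\omega(t))\le\big(-\varepsilon+t\|\omega'(t)\|\big)\|\nabla f(t\omega(t))\|<0$$

for small $t$. This contradicts $f\ge f(0)$. ∎

**Definition 2.3.** For $0<r<R$, define $f_r:\mathbb S\to\mathbb R$ by $f_r(\omega):=f(r\omega)$, and let $\nabla_{\mathbb S}f_r$ be its gradient on the sphere. If $v$ is a regular value attained by $f_r$, put

$$w(r,v):=\max\big\{\|\nabla_{\mathbb S}f_r(\omega)\|^{-1}\ \big|\ f_r(\omega)=v\big\}.$$

Otherwise put $w(r,v):=0$. The *spherical talweg integral* of $f$ at $0$ is

$$\Lambda(f):=\lim_{r\downarrow0}\int_0^\infty w(r,v)\,dv .$$

The next lemma shows in particular that this limit exists. For $E\subset\mathbb R^2$, write $E_r:=\{v\mid(r,v)\in E\}$.

**Lemma 2.4.** *For every definable set $E\subset(0,R)\times(0,\infty)$, the function $I_E(r):=\int_{E_r}w(r,v)\,dv$ has a finite limit as $r\downarrow0$.*

**Proof.** The function $w$ is definable, so we may assume that $w>0$ on $E$. Select definably a point $\omega(r,v)$ attaining the maximum in Definition 2.3. After deleting finitely many points from each $E_r$, we may assume that $\partial_v\omega$ exists on $E$. Differentiating $f_r(\omega(r,v))=v$ gives

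$$w(r,v)\le\|\partial_v\omega(r,v)\|.\tag{2.3}$$

For $s\in(0,1)$ and $e\in\mathbb S$, put

$$E^s:=\big\{(r,v)\in E\ \big|\ w>s\|\partial_v\omega\|\big\},\qquad V(r,s,e):=\int_{(E^s)_r}\big|\partial_v\langle e,\omega(r,v)\rangle\big|\,dv .$$

There is a constant $c_n$ with $\|u\|=c_n\int_{\mathbb S}|\langle e,u\rangle|\,de$ for all $u$. By (2.3) and Tonelli's theorem,

$$I_E(r)=c_n\int_0^1\int_{\mathbb S}V(r,s,e)\,de\,ds .$$

Consider the maximal open intervals in $(E^s)_r$ on which $\langle e,\omega(r,\cdot)\rangle$ is $\mathcal C^1$ with nonvanishing derivative. Their number is bounded uniformly in $(r,s,e)$. The value $V(r,s,e)$ is the sum of the oscillations of $\langle e,\omega(r,\cdot)\rangle$ over these intervals, and each oscillation is at most $2$. Thus $V$ is bounded and definable. It therefore has a limit as $r\downarrow0$ for each $(s,e)$, and dominated convergence completes the proof. ∎

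The following proposition is the key estimate. It allows the radius to grow arbitrarily while the level decreases.

**Proposition 2.5.** *For every $\varepsilon>0$ there is $\delta>0$ such that the following assertions hold for every interval $I\subset(0,\delta)$ and every nonincreasing function $\rho:I\to(0,\delta)$:*

**(i)** *Only finitely many $v\in I$ are critical values of $f_{\rho(v)}$.*

**(ii)** $\displaystyle\int_I w(\rho(v),v)\,dv\le\Lambda(f)+\varepsilon$.

**Proof.** Let $Z$ be the set of pairs $(r,v)$ such that $v$ is a critical value of $f_r$. Each $Z_r$ is finite. Take a cell decomposition of $(0,R)\times(0,\infty)$, compatible with $Z$, such that on each open cell $w$ is $\mathcal C^1$ and $\partial_rw$ has constant sign, possibly zero. No open cell meets $Z$.

Over some interval $(0,r_0)$, the open cells are the bands $E^i$ between consecutive continuous definable functions $\theta_{i-1}$ and $\theta_i$, where $0=\theta_0<\theta_1<\dots<\theta_M=\infty$. Let $m$ be the least index with $\theta_m(0+)>0$. After shrinking $r_0$, the functions $\theta_1,\dots,\theta_{m-1}$ are increasing, and $\theta_m>r_0$ on $(0,r_0)$.

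By Lemma 2.4, the limits $\Lambda_i:=\lim_{r\downarrow0}I_{E^i}(r)$ exist, and $\sum_{i\le m}\Lambda_i\le\Lambda(f)$. Choose $\delta\le r_0$ so that $I_{E^i}(r)\le\Lambda_i+\varepsilon/m$ for all $r<\delta$ and $i\le m$.

For $i<m$, the function $v\mapsto v-\theta_i(\rho(v))$ is strictly increasing. Hence all but at most $m-1$ points of $I$ belong to one of the intervals

$$I_i:=\{v\in I\mid(\rho(v),v)\in E^i\},\qquad i\le m.$$

This proves (i).

To prove (ii), take $v'<v''$ in $I_i$. The rectangle $[\rho(v''),\rho(v')]\times[v',v'']$ lies in $E^i$. Indeed, each of its points $(r,v)$ satisfies

$$\theta_{i-1}(r)\le\theta_{i-1}(\rho(v'))<v'\le v .$$

It also satisfies $v\le v''<\theta_i(\rho(v''))\le\theta_i(r)$ if $i<m$, and $v<r_0<\theta_m(r)$ if $i=m$. Since $\partial_rw$ has constant sign on the rectangle, one of the radii $r_*\in\{\rho(v'),\rho(v'')\}$ satisfies $w(\rho(v),v)\le w(r_*,v)$ for all $v\in[v',v'']$. Therefore

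$$\int_{v'}^{v''}w(\rho(v),v)\,dv\le I_{E^i}(r_*)\le\Lambda_i+\frac{\varepsilon}{m}.$$

Exhausting $I_i$ and summing over $i$ gives (ii). ∎

We now estimate $\Lambda(f)$. Assertion (ii) below adapts to spheres the method used in [4] for balls.

**Proposition 2.6.** *The following estimates hold:*

**(i)** *If $n=2$, then $\Lambda(f)\le2\pi$.*

**(ii)** *If $n\ge3$ and $f$ is a polynomial of degree at most $d$, where $d\ge1$, then $\Lambda(f)\le\frac\pi2(12d)^{n-2}$.*

**Proof.** The map $v\mapsto\omega(r,v)$ in (2.3) is injective and piecewise $\mathcal C^1$. For $n=2$ its image lies on the unit circle, which gives (i).

For (ii), fix $r$ and put $P(x):=f(rx)$ and $W(x):=\|\nabla P(x)\|^2-\langle\nabla P(x),x\rangle^2$. Then $\deg W\le2d$, and $W=\|\nabla_{\mathbb S}f_r\|^2$ on $\mathbb S$. For $a\in\mathbb R^n$, let

$$\Gamma_a:=\big\{\omega\in\mathbb S\ \big|\ W(\omega)>0,\ \ \nabla W(\omega)+a\in\operatorname{span}\{\omega,\nabla P(\omega)\}\big\}.$$

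The pairs $(\omega,a)$ with $\omega\in\Gamma_a$ form a semialgebraic set of dimension at most $(n-1)+2$. Hence $\dim\Gamma_a\le1$ for a dense set of vectors $a$. Fix such an $a$. Then $\Gamma_a$ has finite length. By the spherical Crofton formula [16], this length is $\pi$ times the mean over $e\in\mathbb S$ of the number of points of $\Gamma_a\cap e^\perp$.

This intersection is finite for almost every $e$. Its points are then isolated common zeros, on the $(n-2)$-sphere $\mathbb S\cap e^\perp$, of the $3\times3$ minors of the matrix $[\omega,\nabla P,\nabla W+a]$. The minors have degree at most $3d$. Stereographic projection from a point outside $\Gamma_a$ turns them into equations of degree at most $6d$ on $\mathbb R^{n-2}$. By Milnor's theorem [15], equations of degree at most $k$ on $\mathbb R^m$ define a set with at most $k(2k-1)^{m-1}$ components. Thus

$$\operatorname{length}(\Gamma_a)\le\frac\pi2(12d)^{n-2}.$$

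For each attained regular value $v$, select semialgebraically a minimizer $\omega_a(v)$ of $W+\langle a,\cdot\rangle$ on $\{f_r=v\}$. The Lagrange multiplier rule gives $\omega_a(v)\in\Gamma_a$, and minimality gives $W(\omega_a(v))\le w(r,v)^{-2}+2\|a\|$. The map $\omega_a$ is injective, and $\|\omega_a'\|\ge W(\omega_a)^{-1/2}$ as in (2.3). Consequently,

$$\int_{\{v\,\mid\,w(r,v)>0\}}\big(w(r,v)^{-2}+2\|a\|\big)^{-1/2}\,dv\le\frac\pi2(12d)^{n-2}.$$

Letting $a\to0$ and applying Fatou's lemma proves (ii). ∎

## 3 Overshoot of Inexact Gradient Descent with Momentum

The first subsection relates runs of the method to descent curves, in both directions. The second proves the upper bounds. Definability is assumed only where stated.

### 3.1 The Algorithm and Its Descent Curves

> **Algorithm 1 (IGDm, [9]).**
>
> - **Initialization:** $x^0=x^1\in X$, $\nu\in[0,1)$, $\tau>0$.
> - **Parameter conditions:** $0\le\beta_k\le\bar\beta<1$ and $0\le\gamma_k\le\bar\gamma<\infty$.
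> - **Iteration** ($k\ge1$): set $x^k_{\rm ex}:=x^k+\gamma_k(x^k-x^{k-1})$ and
> $$x^{k+1}:=x^k+\beta_k(x^k-x^{k-1})-\tau g^k,\quad\text{where }\ \|g^k-\nabla f(x^k_{\rm ex})\|\le\nu\|g^k\|.$$

A run stops if $x^k_{\rm ex}\notin X$. If $\nabla f(x^0)=0$, the run is constant, and we disregard this case.

Put $\hat g^k:=(1-\nu^2)g^k$ and $\hat\tau:=\tau/(1-\nu^2)$. Expanding the squares shows that the error condition is equivalent to

$$\|\hat g^k-\nabla f(x^k_{\rm ex})\|\le\nu\|\nabla f(x^k_{\rm ex})\|.\tag{3.1}$$

Let $B:=1/(1-\bar\beta)$, $b_0:=0$, and $b_k:=1+\beta_kb_{k-1}\in[1,B]$. With $u^0:=\nabla f(x^0)$, induction shows that the iteration reads

$$u^k=\Big(1-\frac1{b_k}\Big)u^{k-1}+\frac1{b_k}\hat g^k,\qquad x^{k+1}=x^k-\hat\tau b_ku^k.\tag{3.2}$$

The momentum and the stepsize enter our estimates only through the *effective error*

$$\mu:=\nu+\frac{4L\tau(1+\bar\gamma)}{(1-\nu^2)(1-\bar\beta)^2}.\tag{3.3}$$

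**Proposition 3.1.** *Let $\mu<1$ and $x^1,\dots,x^j\in\mathbb B(0,R/2)$. Then $x^j_{\rm ex}\in X$, and the polygonal line through $x^1,\dots,x^{j+1}$, with its $k$th segment traversed at velocity $-u^k$, is a $\mu$-descent curve.*

**Proof.** Put $\varepsilon:=2L\hat\tau B$. Then $\mu-\nu=2B\varepsilon(1+\bar\gamma)$, so $\varepsilon(1+\bar\gamma)<1/2$. We argue by induction on $k\le j$, with the hypothesis that $G:=\nabla f(x^k)\ne0$ and $\|u^{k-1}-G\|\le\mu\|G\|$. This holds for $k=1$.

Since $\|u^{k-1}\|\le2\|G\|$ and $\|G\|\le L\|x^k\|$, we have

$$\|x^k_{\rm ex}-x^k\|\le\bar\gamma\varepsilon\|G\|/L\le\|x^k\|/2.$$

Thus $x^k_{\rm ex}\in X$, and (3.1) gives $\|\hat g^k-G\|\le(\nu+2\bar\gamma\varepsilon)\|G\|$. By (3.2),

$$\|u^k-G\|\le\Big(\mu-\frac{\mu-\nu}{B}+2\bar\gamma\varepsilon\Big)\|G\|=(\mu-2\varepsilon)\|G\|.$$

It follows that $\|x^{k+1}-x^k\|\le\varepsilon\|G\|/L\le\|x^k\|/2$. So every $y\in[x^k,x^{k+1}]$ lies in $X$ and satisfies $\|\nabla f(y)-G\|\le\varepsilon\|G\|$. Therefore $\nabla f(y)\ne0$ and

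$$\|u^k-\nabla f(y)\|\le(\mu-\varepsilon)\|G\|\le\mu(1-\varepsilon)\|G\|\le\mu\|\nabla f(y)\|.$$

This is the required inequality on the $k$th segment. Taking $y=x^{k+1}$ closes the induction. ∎

The converse statement is a version with errors of the tracking lemmas in [8, 11].

**Proposition 3.2.** *Let $y:[0,\bar t\,]\to X$ be a $\nu$-descent curve of class $\mathcal C^2$, and let $\varepsilon>0$. For all small $\tau$, there are a run with $x^0=y(0)$ and an index $j$ such that $x^1,\dots,x^j$ lie within $\varepsilon$ of the curve and $\|x^j-y(\bar t\,)\|\le\varepsilon$.*

**Proof.** The function $e:=-(\dot y+\nabla f(y))/\|\nabla f(y)\|$ is Lipschitz, and $\|e\|\le\nu$. Put

$$F(t,x):=\nabla f(x)+\|\nabla f(x)\|\,e(t),$$

so that $\dot y=-F(t,y)$. Extend $F$ from $[0,\bar t\,]\times X$ to a bounded Lipschitz map on $\mathbb R\times\mathbb R^n$. Run (3.2) with $\hat g^k:=F(t_k,x^k_{\rm ex})$, where $t_1:=0$ and $t_{k+1}:=t_k+\hat\tau b_k$.

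The vectors $u^k$ are bounded, so the increments of $t_k$ and $x^k$ are $\mathcal O(\tau)$. The numbers $d_k:=\|u^k-F(t_k,x^k)\|$ satisfy $d_1=0$ and $d_k\le\bar\beta d_{k-1}+\mathcal O(\tau)$. Hence

$$x^{k+1}=x^k-(t_{k+1}-t_k)\big(F(t_k,x^k)+\mathcal O(\tau)\big).$$

The discrete Gronwall inequality gives $\|x^k-y(t_k)\|=\mathcal O(\tau)$ as long as $t_k\le\bar t$. For small $\tau$, the corresponding points $x^k_{\rm ex}$ lie in $X$, so (3.1) holds. Take for $j$ the last index with $t_j\le\bar t$. ∎

### 3.2 Overshoot Analysis

We first record local convergence in the form we need; compare [9, Theorem 3.6(i)].

**Proposition 3.3.** *Let $f$ satisfy the PLK condition at $0$, and let $\mu<1$. Every run starting sufficiently close to $0$ stays in $\mathbb B(0,R/2)$, has length at most $\varphi(f(x^0))/\sqrt{1-\mu^2}$, and converges to a point $\tilde x$ with $f(\tilde x)=0$.*

**Proof.** Let (2.1) hold on $\mathbb B(0,\delta)$, where $\delta\le R/2$. Suppose that $\|x^0\|+\varphi(f(x^0))/\sqrt{1-\mu^2}<\delta$. By Proposition 3.1 and (2.2), the polygonal line cannot leave this ball and obeys the length bound. So the run converges to some $\tilde x\in\mathbb B(0,\delta)$. Since $(1-\mu)\|\nabla f(x^k)\|\le\|u^k\|\to0$, we get $\nabla f(\tilde x)=0$. Then (2.1) forces $f(\tilde x)=0$. ∎

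**Proposition 3.4.** *Let $f$ be definable. For any $\mu\in[0,1)$ and $\varepsilon>0$, there is $\xi>0$ such that every $\mu$-descent curve with $\|y(0)\|<\xi$ satisfies*

$$\|y(t)\|\le(1+\varepsilon)\,e^{\Lambda(f)\sigma(\mu)}\,\|y(0)\|\quad\text{for all }t.$$

**Proof.** Write $\sigma:=\sigma(\mu)$ and $\Lambda:=\Lambda(f)$. Choose $\eta>0$ with $M:=e^{(\sigma+\eta)(\Lambda+\eta)}\le(1+\varepsilon)e^{\Lambda\sigma}$. Let $\delta$ serve for $\eta$ in both Lemma 2.2 and Proposition 2.5. Choose $\xi<\delta/M$ so that $f<\delta$ on $\mathbb B(0,\xi)$. It suffices to prove $\|y\|\le M\|y(0)\|$ for curves contained in $\mathbb B(0,\delta)$, because this bound rules out a first exit from that ball.

Decompose $\dot y=-\lambda\nabla f(y)/\|\nabla f(y)\|+z$ with $z\perp\nabla f(y)$. The angle bound gives $\lambda>0$ and $\|z\|\le\sigma\lambda$. By Lemma 2.2,

$$\frac{d}{dt}\|y\|\le(\sigma+\eta)\lambda,\qquad-\frac{d}{dt}f(y)=\lambda\|\nabla f(y)\|.$$

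The last quantity is at least $(1-\mu)\|\nabla f(y)\|^2$, which is bounded away from zero. We may therefore use $v=f(y)$ as a Lipschitz parameter, ranging over an interval $I\subset(0,\delta)$. Then $r(v):=\|y\|>0$ satisfies $-r'(v)\le(\sigma+\eta)/\|\nabla f(y)\|$ almost everywhere.

Let $\rho(v):=\max\{r(v')\mid v'\in I,\ v'\ge v\}$ be the largest radius reached so far. This function is Lipschitz and nonincreasing. For almost every $v$, either $\rho'(v)=0$, or $\rho(v)=r(v)$ and $\rho'(v)=r'(v)$. In the latter case, apart from the finitely many values in Proposition 2.5(i), we have

$$r\|\nabla f(y)\|\ge\|\nabla_{\mathbb S}f_r(y/r)\|\ge\frac1{w(r,v)}.$$

Hence $-(\log\rho)'(v)\le(\sigma+\eta)\,w(\rho(v),v)$ almost everywhere. Integrating and using Proposition 2.5(ii) gives $\max\|y\|\le M\|y(0)\|$. ∎

**Theorem 3.5.** *Let $f$ be definable, and let $\mu<1$ in (3.3). Every run of Algorithm 1 starting sufficiently close to $\bar x$ converges to a local minimizer, and the following assertions hold:*

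**(i)** $\mathcal D(f)\le\mathcal A(f)\le\exp\big(\Lambda(f)\,\sigma(\mu)\big)$.

**(ii)** *If $n=2$, then $\mathcal A(f)\le\exp\big(2\pi\sigma(\mu)\big)$.*

**(iii)** *If $n\ge3$ and $f$ is a polynomial of degree at most $d$, then $\mathcal A(f)\le\exp\big(\frac\pi2(12d)^{n-2}\sigma(\mu)\big)$.*

**Proof.** Convergence follows from Proposition 3.3. By Proposition 3.1, every initial part of the polygonal line is a $\mu$-descent curve, so Proposition 3.4 gives (i). Proposition 2.6 then gives (ii) and (iii). ∎

**Remark 3.6.** For exact gradients, assertion (i) gives $\mathcal A(f)=1+\mathcal O(\tau)$, whatever the admissible momentum schedule. If $f$ is $\mathcal C^2$ and $\nabla^2f(0)=0$, then shrinking $X$ makes $L$ arbitrarily small. In that case Theorem 3.5 holds for *every* $\tau>0$, with $\nu$ in place of $\mu$.

## 4 Sharpness of the Overshoot Bounds

In Lemma 4.1 and Subsections 4.1 and 4.2, we fix $\nu\in(0,1)$, an arbitrary stepsize $\tau>0$, and an arbitrary admissible momentum schedule. The examples are homogeneous of degree greater than $2$, so Remark 3.6 applies to them.

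**Lemma 4.1.** *Let $f:\mathbb R^n\to[0,\infty)$ be positively homogeneous of degree $d>2$ and $\mathcal C^\infty$ off the origin. Let $y$ be a regular $\mathcal C^\infty$ arc from $y_0$ to $y_1$, along which $\nabla f\ne0$ and the angle between $-\dot y$ and $\nabla f(y)$ is at most $\arcsin\nu$. Suppose that for some $\lambda,\varepsilon>0$,*

$$\|\nabla f\|\ge\lambda\sqrt f\ \text{ on }\mathbb B(y_1,\varepsilon),\qquad 2\sqrt{f(y_1)}<\lambda\varepsilon\sqrt{1-\nu^2}.\tag{4.1}$$

*Then $\mathcal D(f)\ge(\|y_1\|-\varepsilon)/\|y_0\|$.*

**Proof.** Take $R$ so large that $\mathbb B(0,R/2)$ contains the $\varepsilon$-neighborhood of the arc. Reparametrize the arc so that $\dot y$ is the orthogonal projection of $-\nabla f(y)$ onto the tangent line. It is then a $\nu$-descent curve.

Use first an auxiliary stepsize $\tau'$. As $\tau'\downarrow0$, the effective error $\mu$ tends to $\nu$. By Proposition 3.2 and (4.1), for all small $\tau'$ there is a run from $y_0$ that reaches a point $x^j$ with

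$$\|x^j-y_1\|+\frac{2\sqrt{f(x^j)}}{\lambda\sqrt{1-\mu^2}}<\varepsilon .$$

Continue it in any admissible way. Apply Proposition 3.1 and (2.2) with $\varphi(v)=2\sqrt v/\lambda$. The run stays in $\mathbb B(y_1,\varepsilon)$ from index $j$ on and converges there.

By homogeneity, $\{sx^k\}$ is a run with stepsize $\tau's^{2-d}$ for every $s>0$. Choose $\tau':=\tau s^{d-2}$ and let $s\downarrow0$. ∎

### 4.1 Functions on the Plane

**Theorem 4.2.** *Over all semialgebraic $\mathcal C^2$ functions on $\mathbb R^2$ with a local minimizer at $0$ and $\nabla^2f(0)=0$,*

$$\sup\mathcal D(f)=\sup\mathcal A(f)=\exp\Big(\frac{2\pi\nu}{\sqrt{1-\nu^2}}\Big).$$

**Proof.** The upper bound follows from Theorem 3.5(ii) and Remark 3.6. For the lower bound, fix $\phi_1\in(0,2\pi)$ and $\sigma'\in(0,\sigma(\nu))$. By $\mathcal C^1$ approximation, there is a positive trigonometric polynomial $G$ with $G'<0$ on $[0,\phi_1]$. For an integer $K\ge1$, define in polar coordinates

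$$Q(\phi):=G(\phi)^K-G(\phi_1)^K,\qquad f:=r^4Q(\phi)^2 .$$

This function belongs to the stated class. In the polar frame, $\nabla f=2r^3Q\,(2Qe_r+Q'e_\phi)$.

On $[0,\phi_1)$ we have $Q>0$ and $-Q'/Q\ge K\min_{[0,\phi_1]}(|G'|/G)$. So the direction of $-\nabla f$ tends uniformly to $e_\phi$ as $K\to\infty$. The spiral $r=e^{\sigma'\phi}$ makes the angle $\arctan\sigma'<\arcsin\nu$ with $e_\phi$. Fix $K$ so large that the spiral satisfies the angle condition of Lemma 4.1 for $0\le\phi<\phi_1$.

At the point $z$ of the spiral with $\phi=\phi_1$, the function $r^2Q$ vanishes and has nonzero gradient. Hence $\|\nabla f\|\ge\lambda\sqrt f$ near $z$, for some $\lambda>0$. For any small $\varepsilon$, condition (4.1) holds if we stop the spiral close enough to $z$. Thus $\mathcal D(f)\ge\|z\|=e^{\sigma'\phi_1}$. Let $\sigma'\uparrow\sigma(\nu)$ and $\phi_1\uparrow2\pi$. ∎

### 4.2 Polynomials

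For $n\ge3$, we replace the circle by a long spherical curve, and we make the cone over it the floor of a narrow valley.

**Lemma 4.3.** *Let $n\ge3$, let $D\ge2$ and $N\ge1$ be integers, and let $c(t)=(c_1(t),\dots,c_{n-1}(t),1)$. Assume that*

$$c_1=t,\qquad c_{i+1}=p_i(c_1,\dots,c_i)\quad(1\le i\le n-2),\qquad(t-a)^N=p(c_1,\dots,c_{n-1})$$

*for polynomials $p_i,p$ of degree at most $D$. Assume also that on $[a,a+\kappa]$ we have $|c_i|\le1$ and $\|c'\|\le V$, and that*

$$N\ge\frac{2n\kappa VD}{\nu}.\tag{4.2}$$

*If $\ell$ is smaller than the length of $c$ on $[a,a+\kappa]$, then some sum of squares $f$, homogeneous of degree $2D$, satisfies $\log\mathcal D(f)\ge\nu\ell/(2n)$.*

**Proof.** Choose $t_0\in(a,a+\kappa)$ so that the length of $c$ on $[t_0,a+\kappa]$ exceeds $\ell$. Homogenize the polynomials $x_{i+1}-p_i$ and $p-(t_0-a)^N$ to degree $D$ using the variable $x_n$. Call the results $P_i$ and $Q$, and put

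$$f_K:=Q^2+K\sum_{i=1}^{n-2}P_i^2,\qquad K\ge1 .$$

In $\{x_n>0\}$, the common zero set of the $P_i$ is the cone $\Sigma$ over $c$. The matrix $(\partial P_i/\partial x_{j+1})_{i,j\le n-2}$ is triangular with diagonal entries $x_n^{D-1}$. So $\Sigma$ is a smooth surface, and the vectors $\nabla P_i$ form a basis of its normal space. The rest of the proof consists of two claims.

**Claim 1.** *There is a smooth arc $y$ in $\Sigma$, from a unit vector to a zero $z$ of $Q$ with $\|z\|>e^{\nu\ell/(2n)}$, such that away from $z$ the tangential gradient $\nabla_\Sigma Q^2$ is nonzero and makes an angle of at most $\nu$ with $-\dot y$.*

Let $\omega:=c/\|c\|$. On $[a,a+\kappa]$ we have $1\le\|c\|^2\le n$. The last coordinate of $c'$ is zero, so $\langle c',c\rangle^2\le\|c'\|^2(\|c\|^2-1)$. It follows that

$$\|c'\|/n\le\|\omega'\|\le\|c'\|.\tag{4.3}$$

Let $s$ be the arclength of $\omega$, and let $e_r,e_s$ be the associated orthonormal frame on $\Sigma$. We have

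$$Q(r\omega(t))=r^D\|c(t)\|^{-D}\big((t-a)^N-(t_0-a)^N\big).$$

For $t\in(t_0,a+\kappa]$, this gives $r\nabla_\Sigma\log Q=De_r+(\partial_s\log Q)e_s$. By (4.2) and (4.3),

$$\partial_s\log Q\ge\frac{N}{\kappa V}-nD\ge\frac{2D}{\nu}.$$

So $-\nabla_\Sigma Q^2$ makes an angle of at most $\arctan(\nu/2)$ with $-e_s$.

Let $y$ start at $\omega(a+\kappa)$ and move toward $t=t_0$ with $d\log r=-(\nu/2)\,ds$. Its tangent makes the angle $\arctan(\nu/2)$ with $-e_s$. The two angles add up to at most $\nu$. By (4.3), the spherical length traversed exceeds $\ell/n$, which gives the bound on $\|z\|$.

**Claim 2.** *For large $K$, we have $\mathcal D(f_K)\ge e^{\nu\ell/(2n)}$.*

Since $\nabla_\Sigma Q(z)\ne0$, the vectors $\nabla Q,\nabla P_1,\dots,\nabla P_{n-2}$ are linearly independent near $z$. Hence there are $\lambda,\varepsilon>0$, independent of $K$, such that

$$\|\nabla f_K\|\ge\lambda\Big(Q^2+K^2\sum_iP_i^2\Big)^{1/2}\ge\lambda\sqrt{f_K}\quad\text{on }\mathbb B(z,2\varepsilon).$$

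Shrink $\varepsilon$ so that $\|z\|-2\varepsilon>e^{\nu\ell/(2n)}$. Stop $y$ at a point $y_1\ne z$ with $\|y_1-z\|<\varepsilon$ and $2Q(y_1)<\lambda\varepsilon\sqrt{1-\nu^2}$.

Along this arc, write $\nabla Q^2=\nabla_\Sigma Q^2-\sum_i\alpha_i\nabla P_i$ with smooth coefficients $\alpha_i$. Choose a smooth vector field $u$ along the arc with $2\langle\nabla P_i,u\rangle=\alpha_i$ for all $i$, and put $y_K:=y+u/K$. Taylor's formula gives $2KP_i(y_K)\to\alpha_i$ uniformly as $K\to\infty$. Therefore, uniformly along the arc,

$$\nabla f_K(y_K)\to\nabla_\Sigma Q^2(y),\qquad f_K(y_K)\to Q(y)^2,\qquad\dot y_K\to\dot y .$$

Since $\nu<\arcsin\nu$, Lemma 4.1 applies to $f_K$ and $y_K$ for large $K$. This proves the claim and the lemma. ∎

We apply the lemma to iterated Chebyshev polynomials $T_m$, as in Nesterov's Chebyshev–Rosenbrock functions [7]. For low degrees we add iterated powers, as in the standard examples of large Łojasiewicz exponents [10].

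**Theorem 4.4.** *In each of the following cases there is a homogeneous sum of squares $f$ on $\mathbb R^n$, of degree between $4$ and $d$, such that*

$$\mathcal D(f)\ge\exp\Big(\frac{\nu^2J}{100\,n^3}\Big):$$

**(i)** $n\ge3$, $d\ge4(n-1)$, *and* $J=\big\lfloor\frac{d}{2(n-1)}\big\rfloor^{\,n-2}$.

**(ii)** $n\ge4$, $d\ge4$, *and* $J=\lfloor d/2\rfloor^{\lfloor n/2\rfloor-1}$.

**Proof.** In (ii) we may assume that $n$ is even, since a dummy variable can be added. In both cases $J\ge2$. Put $\kappa:=\nu/(8n^2)\le1/72$. The variation of $T_J$ on $[-1/2,1/2]$ is

$$\int_{J\pi/3}^{2J\pi/3}|\sin s|\,ds\ge\int_{J\pi/3}^{2J\pi/3}\sin^2s\,ds\ge\frac{J\pi}6-\frac12\ge\frac J4 .$$

This interval is covered by at most $5/(4\kappa)$ subintervals of length $\kappa$. On one of them, $[a,a+\kappa]$, the variation is at least $\kappa J/5$. Both curves below have $T_J$ as a coordinate, so their length on $[a,a+\kappa]$ is at least $\kappa J/5$. Since

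$$\frac{\nu}{2n}\cdot\frac{\kappa J}5=\frac{\nu^2J}{80n^3},$$

it remains to check the hypotheses of Lemma 4.3. We use $T_m\circ T_j=T_{mj}$, and $|T_j'|\le2j/\sqrt3$ on $[-1/2,1/2]$.

For (i), put $m:=\lfloor d/(2n-2)\rfloor$, $D:=(n-1)m$, $N:=m^{n-1}-1$, and

$$c:=(T_1,T_m,\dots,T_{m^{n-2}},1).$$

The products $\prod_{i=1}^{n-1}c_i^{k_i}$ with $0\le k_i<m$ have degrees $0,1,\dots,N$ in $t$, each occurring once. So $(t-a)^N$ is a linear combination of them, which provides $p$ of degree at most $D$. We have $\|c'\|^2\le\frac{16}9J^2$, so we may take $V:=2J$. Finally, $N\ge mJ/2\ge2n\kappa VD/\nu$.

For (ii), write $n=2k$. Put $m:=\lfloor d/2\rfloor$, $D:=m$, $N:=m^k=mJ$, and

$$c:=\big(T_1,T_m,\dots,T_{m^{k-1}},\,(t-a)^m,\dots,(t-a)^{m^{k-1}},\,1\big).$$

Here $(t-a)^N=c_{n-1}^m$. Moreover,

$$\|c'\|^2\le\frac{16}9J^2+\Big(\sum_{j\ge2}j\kappa^{j-1}\Big)^2\le4J^2 .$$

So $V:=2J$ works again, and (4.2) holds. ∎

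Together with Theorem 3.5(iii), assertion (i) gives the order $\exp(\Theta(d^{n-2}))$ in Table 1. In particular, no bound depending only on $n$ and $\nu$ exists when $n\ge3$. Assertion (ii) with $d=4$ gives the order $\exp(2^{\Theta(n)})$. Its lower bound remains doubly exponential for errors as small as $\nu=2^{-n/8}$, whereas $\mathcal A(f)=1$ for the same functions when $\nu=0$.

### 4.3 PLK Functions without Definability

Since $f(x^0)\le\frac L2\|x^0\|^2$, Proposition 3.3 gives $\|\tilde x\|=\mathcal O(\|x^0\|^{2(1-q)})$ under a PLK exponent $q\ge1/2$. Without definability, this order cannot be improved.

**Theorem 4.5.** *For every $q\in(1/2,1)$, there are a $\mathcal C^{1,1}$ function $f\ge0$ on $\mathbb R^2$, with $f(0)=0$ and PLK exponent $q$ at $0$, and nonzero points $z_j\to0$ with the following property. Whenever $\mu<1$ and $j$ is large, the run from $z_j$ with exact gradients has a limit $\tilde x$ satisfying $\|\tilde x\|\ge\|z_j\|^{2(1-q)}$. In particular, $\mathcal D(f)=\infty$.*

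**Proof.** Put $p:=1/(1-q)>2$, $s_j:=4^{-j}$, and $r_j:=s_j^{2/p}\ge s_j$. Take smooth functions $\psi,\chi:\mathbb R\to[0,1]$ such that:

- $\psi$ is supported in $(1/2,2)$ and equals $1$ near $1$;
- $\chi$ is supported in $(-4,4)$, equals $1$ on $[-1,1]$, and satisfies $|\chi'|\le1/2$.

Define

$$H(s,t):=t+\sum_{j\ge1}r_j\,\psi(s/s_j)\,\chi(t/r_j),\qquad f:=\max\{H,0\}^p .$$

Then $f=\max\{t,0\}^p+\sum_je_j$, where the $e_j$ are $\mathcal C^2$ functions supported in the disjoint rectangles $(s_j/2,2s_j)\times(-4r_j,4r_j)$. On the $j$th rectangle,

$$|H|\le5r_j,\qquad\|\nabla H\|=\mathcal O(r_j/s_j),\qquad\|\nabla^2H\|=\mathcal O(r_j/s_j^2).$$

Since $r_j^p=s_j^2$, we get $\|\nabla e_j\|=\mathcal O(s_j)$ and $\|\nabla^2e_j\|=\mathcal O(1)$. So the series converges in $\mathcal C^1$, and its partial sums have uniformly Lipschitz gradients. Thus $f$ is of class $\mathcal C^{1,1}$. From $\partial_tH\ge1/2$ we obtain $\|\nabla f\|\ge\frac p2f^q$, which is the PLK condition with exponent $q$.

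Let $z_j:=(s_j,0)$. Since $\partial_sf=0$ on the line $s=s_j$, the run from $z_j$ with exact gradients stays on this line. By Proposition 3.3, it converges to a zero of $f$. The zeros on this line are the points with $t\le-r_j$, and $r_j=\|z_j\|^{2(1-q)}$. ∎

## 5 Overshoot of Other First-Order Methods with Momentum

The upper bounds carry over to the three methods of [9, Section 4]. The methods EGm and SAMm use the update

$$x^{k+1}=x^k+\beta_k(x^k-x^{k-1})-\tau_1\nabla f\big(x^k_{\rm ex}\mp\tau_2\nabla f(x^k_{\rm ex})\big),$$

with the minus sign for EGm and the plus sign for SAMm.

**Theorem 5.1.** *Let $f$ be definable, and suppose that $\mu:=L\tau_2+4L\tau_1(1+\bar\gamma)/(1-\bar\beta)^2<1$. Then the conclusions of Theorem 3.5 hold for EGm and SAMm.*

**Proof.** Replace $X$ by $\mathbb B(0,R/2)$, so that the auxiliary points lie in the original ball. The vector $\hat g^k:=\nabla f(x^k_{\rm ex}\mp\tau_2\nabla f(x^k_{\rm ex}))$ satisfies (3.1) with $\nu=L\tau_2$. So both methods generate runs of Algorithm 1 with $\hat\tau=\tau_1$, and (3.3) gives the stated $\mu$. ∎

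The method IPPm for a function $h$ is Algorithm 1 with $g^k=(x^k_{\rm ex}-p^k)/\lambda$, where

$$\|p^k-\operatorname{Prox}_{\lambda h}(x^k_{\rm ex})\|\le\nu\|p^k-x^k_{\rm ex}\|.$$

**Theorem 5.2.** *Let $h:\mathbb R^n\to(-\infty,\infty]$ be proper, lower semicontinuous, prox-bounded and definable. Assume that it is prox-regular at a local minimizer $\bar x$ for the subgradient $0$. For all small $\lambda>0$, assertions* (i) *and* (ii) *of Theorem 3.5 hold for IPPm with the Moreau envelope $f=e_\lambda h$, provided that $\mu<1$.*

**Proof.** By [9, Propositions 4.8–4.10], for small $\lambda$ the envelope has a Lipschitz gradient around $\bar x$, it has $\bar x$ as a local minimizer, and IPPm is Algorithm 1 applied to it. The envelope is an infimum of a definable family, so it is definable. Theorem 3.5 therefore applies. ∎

## 6 Concluding Remarks and Future Research

Near a local minimizer of a definable function, and for small stepsizes, it is the relative error that carries IGDm outward. The momentum contributes only the term of order $L\tau$ in (3.3). The worst effect of the error is an explicit constant on the plane, and it is exponential in $d^{n-2}$ for polynomials in higher dimensions.

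Several questions remain open. For polynomials, our bounds on $\log\mathcal A$ agree in their order in $d$ but not in $\nu$: for small errors the upper bound is linear in $\nu$ and the lower bound is quadratic. For quartics, the base of the inner exponential lies between $\sqrt2$ and $48$. The upper bounds require $\mu<1$, and the radius $\xi$ in Proposition 3.4 is not explicit. Finally, the lower bounds use worst-case errors, so the structured errors of EGm and SAMm may admit smaller factors.
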